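# What remains of fair aggregation on a symmetric domain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study local unanimous aggregation on domains invariant under a group of relabelings, in arbitrary finite models of choice. Suppose such a domain admits an anonymous (or merely cyclic) rule for two or more agents. We prove that it retracts, context by context, onto a symmetric subdomain closed under a Maltsev rule, a general form of the parity rule. Next, suppose the group is transitive on contexts and acts on the outcomes of each context primitively, preserving no product decomposition. In this case we classify all symmetric domains, whether or not they admit such a rule. This extends Shelah's impossibility theorem to the choice of $k$ alternatives out of $r$, when $r\ge5$, $r\ne2k$, and the number of alternatives is at least $r+2$ and differs from $2r$.

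## 1 Introduction

A theory of individual choice is logical in Tarski's sense [20] if it does not distinguish alternatives by name. The choice functions it allows then form a *symmetric* domain. Arrow's theorem [1] says that one such domain, that of linear orders, admits only dictatorial local aggregation. Shelah [16] proved the same for every proper symmetric class of single-valued choice functions on the $r$-element subsets of a set $A$, when $7\le r\le |A|-7$. Polyakov and Shamolin [14] treated the remaining menu sizes.

Polyakov [13] recently proposed a much wider notion of a model of choice. For choice from pairs, he reduced the local rules of a logical nature to four: the dictatorship $\delta$, the majority rule $\mu$, the parity rule $\lambda$, and a rule $\nu$ combining the last two. He noted that $\lambda$, the least appealing of them, is the only non-dictatorial one that preserves nontrivial symmetric sets. The extension to other models was left open.

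We show that the role of $\lambda$ reflects a law valid in every finite model, including models with ties and multiple choice. A symmetric domain that can be aggregated fairly retracts onto a symmetric subdomain carrying a rule with the two identities
$$p(x,y,y)=p(y,y,x)=x$$
of the parity rule (Theorem 1). Under a primitivity assumption we also determine the symmetric domains that cannot be aggregated fairly (Theorem 2).

Without symmetry, criteria for non-dictatorial aggregation were found by Dokow and Holzman [6], Szegedy and Xu [17], and Kirousis, Kolaitis and Livieratos [10]. The closest equivariant results known to us are the fixed cube theorem for median graphs [2] and Theorem 8 of [3], on invariant complete subgraphs of linked digraphs. Applying Rosenberg's theorem to an algebra together with a permutation group is an established method; see [9, 19], and [11] for the related result on primitive graphs. We combine it with tame congruence theory [8] and absorption [4, 5]. The main new ingredient is the induction in Section 5.

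## 2 General design

**Definition 1.** A *model* consists of a finite group $G$, a finite $G$-set $B$ of *contexts*, and finite nonempty sets $O_b$ of *outcomes*, $b\in B$. The group acts on the disjoint union of these sets, with $gO_b=O_{gb}$. It then acts on the set $C=\prod_b O_b$ of *choice functions* by $(gx)_{gb}=gx_b$.

A *domain* is a nonempty set $D\subseteq C$. It is *symmetric* if $gD=D$ for all $g\in G$. The model is *transitive* if every stabilizer $G_b$ is transitive on $O_b$.

Every finite model in the sense of [13] has this form, with $G=S_A$. Choosing $k$ alternatives from each menu, or ranking each menu, gives a transitive model. Choosing an arbitrary nonempty subset does not. We discard outcomes that do not occur in the domain $D$ under study, so $D$ projects onto every $O_b$.

**Definition 2.** A *local operation* is a family $f$ of maps $f_b:O_b^n\to O_b$, acting on $C$ coordinatewise. It is a *rule* if it is unanimous: $f(x,\dots,x)=x$. It *preserves* $D$ if $f(D^n)\subseteq D$. A rule is

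1. *dictatorial* if it is a projection;
2. *cyclic* if $n\ge2$ and $f(x_1,\dots,x_n)=f(x_2,\dots,x_n,x_1)$;
3. *Maltsev* if $n=3$ and $f(x,y,y)=f(y,y,x)=x$.

A domain is *fair* if some cyclic rule preserves it.

Every anonymous rule with at least two agents is cyclic. No rule is required to commute with $G$. The group acts on local operations by conjugation, and a set of operations is *symmetric* if it is closed under this action.

Fairness is a weak requirement. A *dictatorial issue* of $D$ is a context $b$ with two disjoint nonempty sets $X_0,X_1\subseteq O_b$ having the following property. Each rule $f$ preserving $D$ has an agent $i$ such that $f_b(x_1,\dots,x_n)\in X_j$ whenever all arguments lie in $X_0\cup X_1$ and $x_i\in X_j$.

**Proposition 1.** *A domain is fair if and only if it has no dictatorial issue.*

*Proof.* A cyclic rule cannot have such an agent. Conversely, suppose $D$ is not fair, and equip it with all rules that preserve it. By the cyclic term theorem ([5]; [4, Theorem 3.2]), a subalgebra of a finite product of the algebras $O_b$ maps onto a two-element algebra whose operations are projections. Take a minimal set of coordinates that determines this map. Fix all but one of them so that the map remains nonconstant. The remaining coordinate gives a dictatorial issue. ∎

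## 3 The general case: Symmetry + Fairness ⇒ a Maltsev retract

A *Maltsev retraction* of $D$ onto $V\subseteq D$ is a ternary operation $p$ such that $p(D^3)\subseteq V$ and $p(x,y,y)=p(y,y,x)=x$ for all $x,y\in V$. In particular, $x\mapsto p(x,x,x)$ retracts $D$ onto $V$.

**Theorem 1.** *In any model, every fair symmetric domain $D$ has a local Maltsev retraction onto a symmetric domain $V\subseteq D$.*

**Corollary 1.** *In a transitive model, a symmetric domain is fair if and only if a Maltsev rule preserves it.*

*Proof.* A symmetric $V$ projects onto every $O_b$, so the operation in Theorem 1 is a Maltsev rule. Conversely, a Maltsev rule excludes dictatorial issues. ∎

Call $D$ *connected* if any two of its members are joined by a sequence in $D$ that changes one context at a time.

**Corollary 2.** *A fair connected symmetric domain contains a symmetric box $\prod_b V_b$. In particular, let $D$ be a fair connected symmetric class of functions choosing a nonempty subset of each $r$-element menu. Then, for some $1\le k\le r$, it contains every function that chooses $k$ alternatives from each menu.*

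*Proof.* A local retract $V$ of a connected domain is connected. Let $x,y\in V$ differ only at $b$, and let $z\in V$ have $z_b=x_b$. Then $p(y,x,z)$ is $z$ with its value at $b$ changed to $y_b$. Applying this along a sequence from $z$ to any $z'\in V$, we can replace $z_b$ by $z'_b$ inside $V$. So $V$ is a box. In the special case, $V_b$ is a union of orbits of $G_b$. ∎

Call a permutation group *basic* if it is primitive and preserves no decomposition of its set into a Cartesian product of two or more nontrivial factors. Preserving a decomposition includes permuting its factors.

**Theorem 2.** *Let $G$ be transitive on $B$, let $|O_b|\ge2$, and let $G_b$ induce a basic group on $O_b$. Then every symmetric domain $D$ satisfies one of the following.*

- $(\lambda)$ *The sets $O_b$ are affine spaces over a prime field, $G$ acts by affine maps, and $D$ is an affine subspace of $C$.*
- $(\delta)$ *$D$ is the product of its restrictions to the classes of an invariant partition of $B$, and every rule preserving $D$ is dictatorial on each class.*
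- $(\nu)$ *$D$ is such a product, and within each class the outcome in any one context determines all the others.*

**Corollary 3.** *Let $r\ge5$, $0<k<r$, $r\ne2k$, and let $A$ be finite with $|A|\ge r+2$ and $|A|\ne2r$. Let $C$ consist of all functions choosing $k$ alternatives from each $r$-element subset of $A$. Then only dictatorial rules preserve a symmetric domain $D\ne C$.*

*Proof.* Both $S_r$ and $A_r$ are primitive on $k$-subsets. A product decomposition with $m\ge2$ factors has $2^m\le\binom rk<2^r$. So $m<r$, and $A_r$ would fix every factor, contrary to primitivity. Hence Theorem 2 applies.

In case $(\lambda)$, $\binom rk$ is a prime power. A prime power dividing $\binom rk$ is at most $r$, so $k\in\{1,r-1\}$. A transposition is then an affine map fixing exactly $r-2$ of the $r$ points. This forces $r-2\le r/2$, which is false.

Since $|A|\ne2r$, the group $S_A$ is primitive on menus. The partition into singletons gives $D=C$, so there is a single class. In case $(\nu)$, a transposition outside a menu acts trivially on $D$. Then all transpositions do, which is impossible. Only $(\delta)$ remains. ∎

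**Remarks.**

1. The rule $\lambda$ of [13] is Maltsev, and so is $\nu$ after its first two agents are interchanged. The majority rule is not.
2. Theorem 1 is immediate when $D$ contains a function fixed by $G$, such as total indifference. It describes what must take the place of such a tie when there is none.
3. One cannot always take $V=D$. Strict partial orders on three or more alternatives are closed under intersection. They form a connected domain that is not a box, so no Maltsev rule preserves them. Nor can one always take $V$ to be a box, since $\lambda$ has proper symmetric invariant sets [13].
4. Fairness cannot be omitted, as linear orders show.
5. For a median graph embedded in its hypercube, Corollary 2 gives the invariant cube of [2]. For $k=1$, Corollary 3 is an instance of the theorems in [14, 16].

## 4 Universal algebraic tools

All algebras are finite. We use the standard notions of polynomial, abelian congruence and solvable congruence [8]. A *projection algebra* has at least two elements, and all its operations are projections. An idempotent algebra is *Taylor* if no subalgebra has a projection quotient. The argument of Proposition 1 shows that finite products of Taylor algebras are Taylor. An algebra is *affine* if it has a term $x-y+z$, for some abelian group, that commutes with all its operations.

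A *weak automorphism* is a permutation that normalizes the clone of term operations. The word *invariant* refers to a given group $G$ of weak automorphisms. A *retraction* is a unary operation $e$ with $e^2=e$. The *star product* $f*f'$ is $f(f'(\bar x_1),\dots,f'(\bar x_n))$, with disjoint lists of variables.

**Fact 1** ([8]; [18, 21]; [7, Chapter 5]). *An idempotent abelian Taylor algebra is affine. A simple idempotent abelian algebra is affine or a two-element projection algebra. Suppose a polynomial is a Maltsev operation on every block of an abelian congruence. Then it has the form $x-y+z$ on each block, and all polynomials restrict to affine maps between blocks.*

**Fact 2** ([8, Theorem 2.8, Lemma 4.15, Theorem 5.7, Chapter 7]).

(a) *Let a congruence $\beta$ cover $\alpha$ and be nonabelian over it. Let $s$ be a unary polynomial with $s(\beta)\not\subseteq\alpha$. Then the image of $s$ contains the image $U$ of a polynomial retraction with the following properties. It contains a pair $(0,1)\in\beta\setminus\alpha$, and it is closed under a binary polynomial satisfying $x\wedge1=1\wedge x=x\wedge x=x$ on $U$.*

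(b) *Joins of solvable congruences are solvable, and so are the congruences generated by their images in quotient algebras. A nonzero solvable congruence $\theta$ satisfies $[\theta,\theta]<\theta$.*

A *center* of an algebra $X$ is a nonempty proper subset $\{x:\{x\}\times X^k\subseteq R\}$, where $R\subseteq X\times X^k$ is a compatible relation that projects onto the first factor. In an idempotent algebra, a center is a subuniverse.

**Fact 3** (Rosenberg [15]; see [12, Section 5.2]). *A proper clone containing all constants preserves one of the following: a bounded partial order, a nontrivial equivalence, the relation $x+y=z+w$ of an abelian group, a central relation of arity at least two, or a regular relation. A bounded order or such a central relation defines a center. An idempotent algebra preserving a regular relation has a projection quotient.*

Let $P$ be a clone containing all constants. An *edge* is a two-element image of a retraction $e\in P$. It is a *lattice edge* if $P$ induces both semilattice operations on it. The *flip* of $e$ is $e$ followed by the transposition of its image. We call $P$ *flip-closed* if it contains the flips of all its retractions onto lattice edges. The edges of an algebra are those of its polynomial clone.

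The first lemma is standard tame congruence theory.

**Lemma 1.** *Let $P$ be a clone with all constants on $X$, where $|X|>1$.*

(a) *Suppose a maximal congruence $\eta$ separates an edge $U$. Then $x\,\eta\,y$ if and only if $q(x)=q(y)$ for all unary $q\in P$ with values in $U$. Hence no other maximal congruence separates $U$, and any two edges separated by $\eta$ are mapped onto each other by members of $P$.*

(b) *If the maximal congruences with nonabelian quotient meet in $0$, then $P$ induces a semilattice operation on some edge.*

(c) *If $P$ is flip-closed, so is the clone it induces on any quotient.*

*Proof.* (a) The stated condition defines a proper congruence containing $\eta$.

(b) Let $U$ be a smallest image of a nonconstant unary member of $P$. Some maximal congruence with nonabelian quotient does not collapse $U$. By minimality, $U$ itself is the set given by Fact 2(a), and every unary member of $P$ mapping $U$ into $U$ is bijective or constant there. For $x,y\in U\setminus\{1\}$, the maps $z\mapsto x\wedge z$ and $z\mapsto z\wedge y$ are not injective. So they are constant, and $x=x\wedge y=y$. Thus $|U|=2$.

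(c) Lift a retraction onto a lattice edge $\{0,1\}$ to a retraction $e\in P$ with smallest image $U=U_0\cup U_1$, where $U_j$ lies over $j$. Every unary member of $P$ preserving $U_0$ and $U_1$ permutes $U$, since otherwise iteration gives a smaller lift.

Let $m$ be a $U$-valued lift of the meet. Iterating $m$ in its second variable, we may assume that $m(x,y)=y$ for $x\in U_1$ and $y\in U$. For $a\in U_1$, the map $m(\cdot,a)$ permutes $U$ and is constant on $U_1$. So $|U_1|=1$, and dually $|U_0|=1$. The flip of $e$ induces the required flip. ∎

**Lemma 2.** *Let $X$ be an idempotent algebra with $|X|>1$ and a group $G$ of weak automorphisms. Suppose it has no projection quotient, no invariant center, and no invariant congruence except $0$ and $1$. Then one of the following holds:*

1. *$X$ is affine;*
2. *$X$ is a direct product of simple nonabelian algebras permuted by $G$, all its edges are lattice edges, and every flip-closed clone containing its polynomials contains all coordinatewise operations on the product.*

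*Proof.* The distinct conjugates $\eta_i$ of a maximal congruence meet in $0$. So $X$ is a subdirect product of the algebras $S_i=X/\eta_i$. If these are abelian, they are affine by Fact 1. Then $X$ is abelian and Taylor, hence affine.

Suppose they are nonabelian. By Lemma 1 there is an edge with a semilattice polynomial, so $X$ is nonabelian. Each edge varies in exactly one coordinate $i$, and up to polynomial isomorphism all edges are conjugate.

By Fact 3, the polynomials together with $G$ generate all operations on $X$. Therefore:

$$\text{every invariant reflexive compatible relation is defined by equalities.}\tag{1}$$

The relation $\{(x,y):\prod_i\{x_i,y_i\}\subseteq X\}$ is invariant, reflexive and compatible, and it contains every edge. By (1) it is $X^2$. Hence $X=\prod_iS_i$.

Suppose the edges carry only one semilattice operation. Order each edge so that this operation is the meet. Put $x\le y$ if $q(x)\le q(y)$ for every unary polynomial $q$ with values in an edge. A polynomial bijection between edges has a polynomial inverse by Lemma 1(a), so it respects the meet. Thus $\le$ restricts to the chosen order on each edge, contrary to (1). So all edges are lattice edges.

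Let $h:X^n\to X$ act coordinatewise, and put $N=|X|^n$. By (1), $X^N$ is generated by its diagonal and the sets $U^N$, where $U$ ranges over edges. Hence
$$h=t(u_1,\dots,u_m)$$
for a polynomial $t$ and some maps $u_j:X^n\to U_j$ into edges. Let $U_j$ vary in coordinate $i_j$. In the arguments of $u_j$, replace all coordinates other than $i_j$ by those of a fixed element of $X$. The equality survives, because its $i$th coordinate involves only the maps $u_j$ with $i_j=i$.

Each $u_j$ is now a function $S_{i_j}^n\to U_j$. By Lemma 1(a), it is a Boolean combination of unary polynomials with values in $U_j$. It therefore lies in every flip-closed clone containing the polynomials. ∎

For the next lemma, let $D$ be a symmetric domain. Let $P$ be a symmetric clone of local operations preserving $D$ and containing the constants from $D$. A *symmetric family* is a $G$-invariant family $\theta=(\theta_b)$ of congruences of the algebras $(O_b;P)$.

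**Lemma 3.** *Let $\theta$ be a minimal nonzero symmetric family. Let $\Theta\ne0$ be an invariant congruence of $(D;P)$ whose pairs are coordinatewise $\theta$-related. Suppose $P$ induces a Maltsev retraction of $D/\Theta$ onto a set $W$. Let $\Gamma$ consist of the unary members of $P$ that induce the identity on $W$.*

*Then there are a retraction $s\in\Gamma$, whose image $U$ projects onto $W$, and a $U$-valued operation $p_0\in P$ such that:*

(a) *$s\gamma$ permutes $U$ for every $\gamma\in\Gamma$;*

(b) *$p_0(x,y,y)=p_0(y,y,x)=s(x)$ for all $x,y\in D$;*

(c) *either every $\theta_b$ is abelian, or every $s_b$ is constant on the blocks of $\theta_b$.*

*Proof.* Some retractions in $\Gamma$ have image over $W$: take a power of a lift of a retraction onto $W$. Choose such an $s$ with smallest image. If (a) failed, a power of $s\gamma s$ would have a smaller image.

Let $p_1$ be a $U$-valued lift of the Maltsev retraction. By (a), after composing with a power of $p_1(x,x,x)$ we may assume that $p_1$ is idempotent on $U$. For $y\in U$, the maps $x\mapsto p_1(x,y,y)$ and $x\mapsto p_1(y,y,x)$ permute $U$. Iteration gives binary operations $l,l'\in P$ such that $l(\cdot,y)$ and $l'(\cdot,y)$ are their inverses on $U$. Then $p_1(l(x,y),y,l'(z,y))$ is Maltsev on $U$. Applying $s$ to each of its arguments gives $p_0$.

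For any nonempty invariant set of atoms below $\Theta$, the equivalences generated by their projections form a nonzero symmetric family inside $\theta$. This family must be $\theta$. If some atom is abelian, apply this to the abelian atoms. By Fact 2(b), $\theta$ is solvable, and minimality gives $[\theta_b,\theta_b]=0$.

Otherwise it suffices to show that $s$ collapses every atom below $\Theta$. If it does not, Fact 2(a) gives distinct $\Theta$-related elements $0,1\in U$ with a meet $\wedge\in P$. Then
$$\gamma(x)=p_0(x,\,x\wedge1,\,x\wedge0)$$
belongs to $\Gamma$, while $\gamma(0)=\gamma(1)=0$. This contradicts (a). ∎

The last two lemmas are versions of standard absorption arguments [5].

**Lemma 4.** *Let $Z\subseteq\prod_wV_w$ project onto every factor and be closed under a coordinatewise Maltsev operation. Let $t$ be a coordinatewise idempotent operation, and let $\kappa\in\prod_wV_w$. Suppose $t$ takes values in $Z$ whenever one argument lies in $Z\cup\{\kappa\}$ and the others lie in $Z$. Then $\kappa\in Z$.*

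*Proof.* We match $\kappa$ one coordinate at a time. Project onto the coordinates already matched and the next one, and write $\kappa=(u,a)$. The projection of $Z$ contains some $z=(u,a')$ and $z'=(u',a)$.

Let $(u_i,a_i)=t(z,\dots,z,z',\dots,z')$, with $i$ copies of $z$. Replacing the first $z'$ by $\kappa$ gives $(u_{i+1},a_i)$. All these pairs lie in the projection of $Z$. The Maltsev operation sends $(u_{i+1},a_i),(u_i,a_i),(u_i,a_0)$ to $(u_{i+1},a_0)$. By induction the projection contains $(u,a_0)=(u,a)$. ∎

Now let $\mathcal F$ be a finite set of idempotent cyclic $n$-ary operations on $X$, permuted by $G$. An *ideal* is a nonempty set $N$ with $f(N,X,\dots,X)\subseteq N$ for all $f\in\mathcal F$.

A nonempty subuniverse $Z$ is *absorbing* if there are $f_1,\dots,f_\ell\in\mathcal F$ such that every sequence
$$x_l=f_l(x_{l-1},z_{l2},\dots,z_{ln}),\qquad x_0\in X,\quad z_{lj}\in Z,$$
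has $x_\ell\in Z$. By cyclicity, $f_\ell*\dots*f_1$ then takes values in $Z$ whenever all but one of its arguments lie in $Z$.

**Lemma 5.** *If $(X;\mathcal F)$ has no proper invariant absorbing subuniverse, then it has no invariant center, and no finite product of its quotients has a proper ideal.*

*Proof.* By cyclicity, any two ideals meet. The least ideal is an invariant absorbing subuniverse, so it is $X$. The absence of proper ideals passes to quotients by taking preimages. It passes to products because projections and nonempty fibres of ideals are ideals.

Let $Z$ be a center defined by $R\subseteq X\times Y$, where $Y=X^k$. Write $N(x)=\{y:(x,y)\in R\}$. For $z_j\in Z$,
$$N(f(x,z_2,\dots,z_n))\supseteq f(N(x),Y,\dots,Y)\supseteq N(x).$$
Unless $N(x)=Y$, the second inclusion is strict for some $f\in\mathcal F$. Running through $\mathcal F$ a total of $|Y|$ times shows that $Z$ is absorbing. So $Z$ is not invariant. ∎

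## 5 The proof of Theorem 1

A symmetric retract of a quotient need not lift to a symmetric retract of the domain. We therefore prove a stronger statement, in which the cyclic operations can also move any point to any point of the retract.

Let $D$ be a symmetric domain and $\mathcal F$ a nonempty symmetric set of cyclic $n$-ary rules. Let $P\supseteq\mathcal F$ be a symmetric flip-closed clone of local operations preserving $D$ and containing the constants from $D$.

Given $V\subseteq D$, a *side term* is a binary $V$-valued $r\in P$ with $r(y,y)=y$ for $y\in V$. A *path* is a sequence of binary operations
$$h_0(x,y)=x,\qquad h_l=f_l(h_{l-1},r_{l2},\dots,r_{ln})\quad(1\le l\le\ell),$$
where $f_l\in\mathcal F$ and the $r_{lj}$ are side terms. Thus $h_l(y,y)=y$ on $V$. The path is *complete* if $h_\ell(x,y)=y$ for all $x\in D$ and $y\in V$.

**Proposition 2.** *There is a symmetric domain $V\subseteq D$ such that $P$ contains a Maltsev retraction onto $V$ and a complete path exists.*

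To deduce Theorem 1, let $\mathcal F$ consist of the conjugates of a cyclic rule, and let $P$ consist of all local operations preserving $D$. This clone is flip-closed. Indeed, if $e(D)=\{u,v\}$, the flip is obtained locally by composing each $e_b$ with the interchange of $u_b$ and $v_b$.

*Proof of Proposition 2.* We use induction on the multiset of the sizes $|O_b|>1$, and then on $|D|$. Multisets are compared lexicographically by multiplicities, starting from the largest size. This order is well-founded. The case $|D|=1$ is trivial.

Replace $P$ by its subclone of operations that preserve all congruences of $(D;\mathcal F)$. A flip preserves every congruence that its retraction preserves, so the hypotheses remain true. Now $P$ and $\mathcal F$ have the same congruences on $D$ and on each $O_b$. Fix a minimal nonzero symmetric family $\theta$. It is nonzero on a single orbit of contexts.

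We shall use one observation twice. If $t$ is idempotent and $e$ is a retraction onto $\{u,v\}$, then

$$\text{some map }x\mapsto e\,t(v,\dots,v,x,u,\dots,u)\text{ fixes both }u\text{ and }v.\tag{2}$$

To see this, change the arguments of $et$ from $u$ to $v$ one at a time.

**Case 1: $(D;\mathcal F)$ has a proper invariant absorbing subuniverse $D'$.**

Let $t$ be the star product witnessing absorption. Let $P'$ be the clone induced on $D'$ by the members of $P$ that preserve it.

Suppose $e\in P'$ retracts $D'$ onto a lattice edge. By absorption, the map in (2) retracts all of $D$ onto that edge. Its flip lies in $P$ and preserves $D'$. So $P'$ is flip-closed.

Induction gives $V\subseteq D'$, a Maltsev retraction $p'$ and a complete path for $D'$. Put $e(x)=p'(x,x,x)$. Let $Z\subseteq V^V$ consist of the restrictions of those unary members of $P$ that map $D$ into $V$. It contains the constants and is closed under $p'$. Lemma 4 applies to $et$ and the identity map. Hence $P$ contains a retraction $\rho$ of $D$ onto $V$, and $p'(\rho x,\rho y,\rho z)$ is the required operation.

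For the path, first perform the absorption steps with side term $\rho(y)$. They end at an operation $h$ with values in $D'$. Then follow the path for $D'$, replacing each side term $r(x,y)$ by $\rho\,r(h(x,y),y)$.

**Case 2: Case 1 fails, and every $\theta_b$ is the full relation.**

Let $\Theta$ be a maximal proper invariant congruence of $D$, and put $X=D/\Theta$. This algebra has no proper invariant absorbing subuniverse. Having a cyclic operation, it has no projection quotient. By Lemmas 5, 2 and 1(c), $P$ induces a Maltsev operation on $X$.

If $\Theta\ne0$, apply Lemma 3 with $W=X$. The map $s$ is not constant, so every $O_b$ is abelian, and $(D;\mathcal F)$ is affine by Fact 1. Thus either $D$ is affine, or $D=X$ is a product on which $P$ contains all coordinatewise operations. In both cases take $V=D$.

On an affine algebra, the coefficients of a cyclic idempotent operation are equal and sum to the identity. So $f(x_1,\dots,x_n)=n^{-1}\sum x_i$, and

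$$f(x,\,2y-x,\,y,\dots,y)=y\tag{3}$$

is a complete path.

In the product case, the idempotent coordinatewise binary operations form an algebra isomorphic to a product of quotients of $D$. The endpoints of paths with side terms from this algebra form an ideal in it. By Lemma 5, the second projection is such an endpoint.

**Case 3: some $\theta_b$ is not the full relation.**

Let $\Theta$ be the congruence that $\theta$ induces on $D$, and use bars for reduction modulo $\theta$. By Lemma 1(c), induction applies to $\bar D$. It gives a symmetric $W\subseteq\bar D$, a Maltsev retraction onto $W$, and a complete path $\bar h_l$ with operations $f_l$ and side terms $\bar r_{lj}$. If $\Theta=0$, we are done. Otherwise take $\Gamma,s,U,p_0$ from Lemma 3.

Let $Y\subseteq D$ be the preimage of $W$. From now on, a *block* means a $\theta_b$-class that occurs in $W$. The members of $\Gamma$ map each block into itself.

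We first construct a symmetric domain $V\subseteq Y$ that projects onto $W$, and operations $d,\tau\in P$, with two properties. Here $V_b$ is the projection of $V$.

- **(i)** $d$ is a Maltsev operation on $V_b\cap M$ for every block $M\subseteq O_b$.
- **(ii)** $\tau$ is $V$-valued, $\tau(x,y)\,\Theta\,s(y)$ for all $x,y\in D$, and $\tau(x,sx)=x$ for $x\in V$.

**Subcase 3a: every $\theta_b$ is abelian.**

By Fact 1, applied to the product of all $\theta_b$-classes, some term $d$ acts as $x-y+z$ on each class. All members of $P$ are affine on classes. Put $V=Y$.

By Lemma 3(a), the $\bar r_{lj}$ have $U$-valued lifts satisfying $r_{lj}(y,y)=y$ on $U$. Let $h$ be the resulting lift of $\bar h_\ell$, and put $\gamma(x)=h(x,sx)$.

Fix a block $M$ and choose its origin in $s(M)$. The affine map $\gamma$ fixes the subgroup $s(M)$ pointwise. Each step of the path multiplies by $n^{-1}$ and adds elements of $s(M)$. Therefore
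$$\gamma(x)\equiv n^{-\ell}x\pmod{s(M)},$$
and $\gamma$ permutes $M$. Choose $N\ge1$ such that $\gamma^N$ is the identity on all blocks. Then $\tau(x,y)=\gamma^{N-1}h(x,sy)$ satisfies (ii).

**Subcase 3b: $s$ is constant on every $\theta_b$-class.**

Call a member of $\Gamma$ a *section* if it is constant on each block. We form a new model whose contexts are the pairs $(b,M)$, where $M\subseteq O_b$ is a block. The sections define a symmetric domain $\Sigma$ in this model. Its outcome set $M^\circ\subseteq M$ consists of the values that sections take on $M$. The new model is smaller in the induction order.

The operations $q\in P$ with $q(x,\dots,x)\in\Gamma$ induce a symmetric clone $P^\circ$ of local operations preserving $\Sigma$. It contains $\mathcal F$ and the constants from $\Sigma$.

Let $T$ consist of the binary $\tau\in P$ with $\bar\tau(x,y)=y$ for all $x\in\bar D$ and $y\in W$. For $a\in D$ and a section $\sigma$, the map $z\mapsto\tau(a,\sigma z)$ is a section. Hence

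$$\tau_b(O_b,M^\circ)\subseteq M^\circ\qquad(\tau\in T).\tag{4}$$

Put $\tau^\circ(x)=\tau(x,sx)$, and let $Z=\{\tau^\circ:\tau\in T\}$, viewed as a set of unary members of $P^\circ$. It is closed under the operations of $P^\circ$. It contains every constant $\sigma$, as we see by taking $\tau(x,y)=\sigma(y)$.

*Claim 1. The operation $t=f_\ell*\dots*f_1$ takes values in $Z$ whenever one argument is a map $\kappa\in\Gamma$ and the others lie in $Z$.*

We show by induction on $l$ that such a value of $f_l*\dots*f_1$ has the form $w(x,sx)$, where $w\in P$ and $\bar w(x,y)=\bar h_l(\bar\kappa x,y)$. For $l=0$, take $w=\kappa(x)$.

At the next level, after a cyclic shift, the value is $f_l(w(x,sx),\tau_2^\circ,\dots,\tau_n^\circ)$ with $\tau_j\in T$. Choose arbitrary lifts $r_{lj}$ and put
$$w'(x,y)=f_l\bigl(w(x,y),\ \tau_2(x,s\,r_{l2}(\kappa x,y)),\ \dots,\ \tau_n(x,s\,r_{ln}(\kappa x,y))\bigr).$$
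This operation has the required reduction. If $x$ lies in a block, then $r_{lj}(\kappa x,sx)$ lies in the same block, so $s\,r_{lj}(\kappa x,sx)=sx$. Thus $w'(x,sx)$ is the given value. For $l=\ell$ we obtain a member of $T$, which proves the claim.

*Claim 2. The clone $P^\circ$ is flip-closed.*

Let $e\in P^\circ$ retract $\Sigma$ onto a lattice edge $\{\sigma_0<\sigma_1\}$ with operations $\wedge,\vee$. By (2), some map $e\,t(\sigma_1,\dots,\sigma_1,e(x),\sigma_0,\dots,\sigma_0)$ coincides with $e$. By Claim 1, $e=\tau_1^\circ$ for some $\tau_1\in T$. Put $\tau'(x,y)=e\,\tau_1(x,sy)$.

Choose $a\in Y$ with $\sigma_0(a)\ne\sigma_1(a)$. By (4), the map $x\mapsto\tau'(x,a)$ retracts $D$ onto
$$L=D\cap\prod_b\{\sigma_0(a)_b,\ \sigma_1(a)_b\}.$$
This is a distributive lattice under $\wedge,\vee$, with least element $u=\sigma_0(a)$. Let $v$ be an atom of $L$. The map $x\mapsto\tau'(x,a)\wedge v$ retracts $D$ onto the lattice edge $\{u,v\}$, so its flip $\varphi$ lies in $P$.

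The map $\gamma(x)=\tau'(\varphi(x),x)$ belongs to $\Gamma$ and sends $\Sigma$ into $\{\sigma_0,\sigma_1\}$. Moreover, $\gamma(\sigma_0(a))=v\ne\sigma_0(a)$ and $\gamma(\sigma_1(a))=u\ne\sigma_1(a)$. So $\gamma$ interchanges $\sigma_0$ and $\sigma_1$, which proves the claim.

Induction now gives a symmetric $\Sigma^*\subseteq\Sigma$, a Maltsev retraction $d\in P^\circ$ onto it, and a complete path for $\Sigma$. Let $V_b$ be the set of values that members of $\Sigma^*$ take on the blocks in $O_b$. Put $V=D\cap\prod_bV_b$. This set contains $\sigma(a)$ for all $\sigma\in\Sigma^*$ and $a\in Y$. So it projects onto $W$ and onto each $V_b$, and (i) holds.

Put $e(x)=d(x,x,x)$. Restrict the maps $ez$, $z\in Z$, to the sets $V_b\cap M$. These restrictions include the constants from $\Sigma^*$ and are closed under $d$. By Claim 1 and Lemma 4, applied to $et$, they include the identity. Choose $\tau_1\in T$ such that $e\tau_1^\circ$ is the identity on every $V_b$. By (4), the operation $\tau(x,y)=e\,\tau_1(x,sy)$ satisfies (ii).

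**Completion of Case 3.**

In both subcases, $\rho(x)=\tau(x,sx)$ retracts $D$ onto $V$. Put
$$q(x,y,z)=\tau(x,p_0(x,y,z)),\qquad w(x,y)=q(y,y,x).$$
On $V$ we have $q(x,y,y)=x$, $w(y,y)=y$ and $w(x,y)\,\Theta\,x$.

Let $w^{(N)}$ denote the $N$th iterate of $w$ in its first variable. Replacing $q$ by $q(x,y,w^{(N-1)}(z,y))$ keeps these properties and replaces $w$ by $w^{(N)}$. So we may assume that $w(w(x,y),y)=w(x,y)$ on $V$. Define
$$p(x,y,z)=\rho\,d\bigl(q(x,y,z),\ w(q(x,y,z),y),\ q(z,y,x)\bigr).$$
For $x,y\in V$, writing $w=w(x,y)$, property (i) gives
$$p(x,y,y)=\rho\,d(x,w,w)=x,\qquad p(y,y,x)=\rho\,d(w,w,x)=x.$$
Thus $p$ is a Maltsev retraction onto $V$.

It remains to find a complete path. Take $V$-valued lifts $r$ of the side terms $\bar r_{lj}$, and replace each by $p(r(x,y),r(y,y),y)$. These are side terms for $V$, and their reductions are unchanged when $y\in V$. The resulting path ends at an operation $h$ with $h(x,y)\,\Theta\,y$ for $x\in D$ and $y\in V$.

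Now continue inside the blocks. In Subcase 3a use the path (3). In Subcase 3b use the complete path for $\Sigma$, which applies because (4) places the coordinates of $h(x,y)$ in the sets $M^\circ$. In either subcase, replace each side term $r(x,y)$ by $\rho\,r(h(x,y),y)$. The combined path is complete. ∎

## 6 The proof of Theorem 2

Equip $D$ and the sets $O_b$ with the symmetric clone $F$ of all rules preserving $D$.

A projection quotient of a subalgebra of $D$ defines a *selector* $\varepsilon$, which assigns to each $f\in F$ the agent onto whom $f$ projects. There are finitely many selectors, and $G$ permutes them. For each pair of distinct selectors choose a rule on which they differ, and take the star product of these rules. This shows that

$$\text{on some }f\in F,\text{ all selectors take pairwise distinct values.}\tag{5}$$

**Step 1: projection quotients.** Suppose $O_b$ has a projection quotient. For each selector $\varepsilon$, intersect the kernels of the projection quotients of $O_b$ with that selector, and let $O_{b,\varepsilon}$ be the resulting quotient. By primitivity, $O_b$ embeds subdirectly in $\prod_\varepsilon O_{b,\varepsilon}$. By (5), it is the whole product.

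Since the action is basic, only one factor is nontrivial. So $O_b$ is a projection algebra. Partition the contexts according to their selectors. By (5), $D$ is the product of its restrictions to the classes, and $(\delta)$ holds.

**Step 2: the affine case.** Otherwise Lemma 2 applies to $O_b$ and $G_b$. So $O_b$ is affine, or it is simple and nonabelian.

If it is affine, then $C$ is affine by Fact 1. Its Maltsev term operation is unique and hence commutes with $G$. By primitivity, the translation group of $O_b$ has no nontrivial proper characteristic subgroup, so it is elementary abelian. This gives $(\lambda)$. From now on, $O_b$ is simple and nonabelian.

**Step 3: every operation on $O_b$ is a polynomial.** Suppose no polynomial interchanges the elements of an edge $U=\{0,1\}$. Put $x\le y$ if $q(x)\le q(y)$ for all unary polynomials $q$ with values in $U$. By Lemma 1(a), this is a partial order with $0<1$, and up to reversal it does not depend on $U$.

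Thus each member of $G_b$ preserves or reverses the order. By transitivity, every element is maximal or minimal, but not both. Primitivity forces $|O_b|=2$. Then $D$ has no dictatorial issue, so Proposition 1 and Corollary 1 give a Maltsev rule $p$. But $p(0,x,1)$ interchanges $0$ and $1$, a contradiction.

The polynomial clone of $O_b$ is therefore flip-closed, and Lemma 2 gives the assertion.

**Step 4: a minimal subdomain.** Let $D_0\subseteq D$ be a minimal symmetric subalgebra. It projects onto every $O_b$. We show that it has no projection quotient.

Call a set $N$ *$\varepsilon$-closed* if $f(x_1,\dots,x_n)\in N$ whenever $x_{\varepsilon(f)}\in N$. Let $N_\varepsilon$ be the union of the minimal nonempty $\varepsilon$-closed subsets of $O_b$. By (5), the sets $N_\varepsilon$ have a common point. Their intersection is $G_b$-invariant, so each equals $O_b$.

Hence the minimal $\varepsilon$-closed sets partition $O_b$. Two or more of them would give a projection quotient. So $O_b$ has no proper nonempty $\varepsilon$-closed subset. Taking projections and fibres, we see that $O_b^2$ has none either.

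Suppose $\pi:D_0\to\{0,1\}$ is a projection quotient with selector $\varepsilon$. Let $J$ be a minimal set of contexts that determines $\pi$. Choose $b\in J$, and let $\beta$ be the congruence of agreement on $J\setminus\{b\}$. The projection of $\beta$ to $O_b^2$ is reflexive, compatible and larger than equality. By Step 3 it is $O_b^2$. Therefore
$$\{(x_b,y_b):x\,\beta\,y,\ \pi x=0,\ \pi y=1\}$$
is $\varepsilon$-closed. It is nonempty and misses the diagonal, which is a contradiction.

**Step 5: conclusion.** Every edge of $D_0$ is separated in some context. A polynomial interchanging its two outcomes there lifts to $D_0$, so the polynomial clone of $D_0$ is flip-closed.

Let $\Theta$ be a maximal proper invariant congruence of $D_0$. By minimality, $D_0/\Theta$ has no invariant center. By Step 4 and Lemmas 2 and 1(c), it has a Maltsev polynomial. If $\Theta\ne0$, apply Lemma 3 with the full family $\theta$ and $W=D_0/\Theta$. Then $O_b$ is abelian or $s$ is constant, and both are false. So $\Theta=0$.

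By Lemma 2, $D_0=\prod_jS_j$, and all coordinatewise operations are polynomials. In particular, the maximal congruences of $D_0$ are the kernels of its projections to the $S_j$. Each $O_b$ is thus identified with one factor $S_j$. Let $B_j$ be the set of contexts identified with $S_j$.

Since $D_0\subseteq D$, these polynomials preserve $D\subseteq\prod_jS_j^{B_j}$. Choosing different projections on different factors shows that $D$ is the product of its restrictions to the sets $B_j$. Each restriction is closed under all operations on $S_j$, so it is defined by equalities between coordinates. Partition $B$ into classes of contexts whose outcomes determine each other on $D$. This partition is invariant, and $(\nu)$ holds. ∎

## 7 Concluding remarks

Theorem 1 concerns domains that are themselves symmetric. It does not classify the rules that preserve a symmetric *class* of domains, which is the notion of logicality used in [13]. The single-peaked domains form such a class, and the majority rule preserves them. For three or more alternatives they are connected and are not boxes, so no Maltsev rule does.

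Two further questions remain open here. The domain $V$ in Theorem 1 is symmetric, but we do not claim that the operation $p$ commutes with $G$. It would be useful to know when $p$ can be chosen neutral. Also, in imprimitive transitive models, Corollary 1 characterizes fairness but not the existence of an arbitrary non-dictatorial rule. A characterization would have to describe how dictatorial layers interact with Maltsev ones.
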